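\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\alg}{\mathtt{CycleFQI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathbf{T}}

\title{A Short Proof of the Suboptimality Bound\\ for Cyclic Fitted Q-Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample suboptimality bound for $\alg$, the offline algorithm of Lee, Sarteau and Kosorok for cyclic Markov decision processes (MDPs). One exponential moment controls the regression errors. An exchange argument, in which the optimal Q-function never appears, then converts these errors into a bound on the loss of the policy. The only outside tool is Hoeffding's lemma. The bound is false as originally printed, chiefly because its statement and its proof use different approximation errors. We prove it, with the original constants, under the hypotheses that the original proof uses. We also cover data reused across iterations, and we show by counterexamples that none of our three repairs can be dropped.
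\end{abstract}

\section{Introduction and Related Work}

Some control problems, such as daily glucose management, pass repeatedly through stages that have their own states, actions and dynamics. \citet{lee} model them as cyclic MDPs and adapt fitted Q-iteration (FQI) \citep{ernst} to this model. Their main theorem, the Suboptimality Bound of their Section~4.1, controls the loss of the learned policy by the largest regression error of any stage. Their analysis rests on a multi-step contraction property and four lemmas. We show that two short arguments suffice.

\textit{Fitted Q-Iteration.} The standard analysis goes back to \citet{munos} and \citet{munosszep}. The simplest version we know for the last greedy policy, and the closest to the cyclic proof, is that of \citet{chen}, for one stage and a finite class. It has three parts. Bernstein's inequality is applied to the fit and to a comparator, and the resulting quadratic inequalities are solved. A recursion then bounds the distance from the iterates to the optimal Q-function $Q^*$. Finally, the performance difference lemma \citep{kakade} turns this distance into a loss. The recent analysis of \citet{haussmann} also passes through $Q^*$. These works handle reused data by a bound that is uniform over both fit and target, and so do we.

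\textit{Non-Stationary Policies.} \citet{scherrer} showed that playing the greedy rules of the iterates in reverse order loses only one factor of the horizon; see \citet{xi} for this policy in FQI. Telescoping Bellman residuals along a trajectory is also well known \citep{xie}. We use both ideas, restarting the reverse-order policy at every time step in order to analyze the \emph{stationary} output. This treats the output as a rolling-horizon policy \citep{alden}. Changing a policy one step at a time is also the idea behind the performance difference lemma.

\textit{Statistical Guarantees.} Exponential moments of the excess loss are a classical route to fast rates \citep{zhang,audibert}, and a union bound over only the bad hypotheses is the Occam argument \citep{blumer}. It is known that fitted methods can fail even when their class contains the optimal value function \citep{tsitsiklis}, and that this assumption together with coverage is insufficient for any offline method \citep{foster}. Our first counterexample is a small instance of the former phenomenon.

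The contributions of this note are as follows.
\begin{itemize}
\item \textit{A Two-Step Proof}: Lemma~\ref{lem:reg} bounds the regression error with one Chernoff bound, for infinite and misspecified classes and for fresh or reused data. It needs no variance bound, no separate event for the comparator and no quadratic inequality. Lemma~\ref{lem:exchange} is one telescoping sum. It replaces the contraction property, the recursion for $Q^{(m)}-Q^*$ and the performance difference lemma.
\item \textit{The Statement at Its Correct Strength}: The printed theorem cannot be proved, because it is false (Proposition~\ref{prop:false}). Corollary~\ref{cor:orig} gives the printed inequality, constants included, under the hypotheses on which its original proof relies.
\end{itemize}

\section{Problem Setup: Cyclic MDP}

\subsection{Structure of the Cyclic MDP}

There are $K$ stages, and $[k+1]$ denotes the cyclic successor of stage $k$. Stage $k$ has states $\mathcal S_k$, a finite action set $\mathcal A_k$, a kernel $P_k$, a terminal set $\mathcal T_k\subseteq\mathcal S_k\times\mathcal A_k$, a map $\phi_k:\mathcal S_k\to\mathcal S_{[k+1]}$ and a discount $\gamma_k\in[0,1]$. We regard the state spaces as disjoint, so a vector $Q=(Q_1,\dots,Q_K)$ is a single function of the pair $x=(s,a)$.

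A step from a pair $x$ of stage $k$ produces a random reward $r\in[0,R_{\max,k}]$ and a draw $s'\sim P_k(\cdot\mid x)$. The discount $\theta$ of the step and the next state $s^+$ are
\[
(\theta,s^+)=\begin{cases}(1,\,s')&\text{if }x\notin\mathcal T_k,\\ (\gamma_k,\,\phi_k(s'))&\text{if }x\in\mathcal T_k.\end{cases}
\]
Whatever the actions, a visit to stage $k$ lasts at most $H_k$ steps. Put
\[
\gamma=\prod_k\gamma_k<1,\qquad H=\sum_kH_k,\qquad Y=\frac{\sum_kH_kR_{\max,k}}{1-\gamma}>0,\qquad w_t=\gamma^{\lfloor t/H\rfloor},
\]
with $0^0=1$. Then $w_{t+j}\le w_tw_j$, and $\sum_{t\ge0}w_t=\Lambda:=H/(1-\gamma)$.

Along a trajectory with pairs $x_t=(s_t,a_t)$, $t\ge0$, let $\Gamma_t=\theta_0\cdots\theta_{t-1}$ and $\Gamma_0=1$. Any $K$ consecutive visits take at most $H$ steps, earn at most $(1-\gamma)Y$ and multiply the discount by $\gamma$. Hence
\begin{equation}\label{eq:tail}
\Gamma_t\le w_t,\qquad 0\le\sum_{i\ge t}\Gamma_ir_i\le w_tY .
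\end{equation}

\subsection{Values and the Bellman Operator}

Fix an update set $\U\subseteq\{1,\dots,K\}$ and rules $\pi_k^\circ$ for $k\notin\U$. A \textit{policy} is a sequence of Markov decision rules, one per time step, each of which follows $\pi_k^\circ$ in the stages $k\notin\U$. For an initial distribution $\eta_k$ on $\mathcal S_k$, let
\[
v_k^\pi=\E_{\pi,\,s_0\sim\eta_k}\sum_{t\ge0}\Gamma_tr_t,\qquad v_k^*=\sup_\pi v_k^\pi .
\]
Restricting the supremum to stationary policies could only reduce the gap that we bound.

For $s\in\mathcal S_k$, let $V_Q(s)=\max_aQ(s,a)$ if $k\in\U$, and $V_Q(s)=\E_{a\sim\pi_k^\circ(\cdot\mid s)}Q(s,a)$ otherwise. The \textit{greedy rule} for $Q$ takes a maximizing action in the first case and follows $\pi_k^\circ$ in the second. The target of a transition and the Bellman operator are
\[
y_Q=r+\theta V_Q(s^+),\qquad \T Q(x)=\E[y_Q\mid x].
\]

\section{The Method: Cyclic Fitted Q-Iteration}

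\textit{Data.} A batch for stage $k$ consists of $n_k$ i.i.d.\ transitions $(x,r,s')$ with $x\sim\nu_k$. The data are \textit{reused} if the same $K$ batches serve in all iterations, as in the algorithm of \citet{lee}. They are \textit{fresh} if each iteration receives batches independent of the earlier ones.

\textit{Algorithm.} Let $\F_k$ be a class of functions $\mathcal S_k\times\mathcal A_k\to[0,Y]$. Starting from a fixed $Q^{(0)}$ with values in $[0,Y]$, $\alg$ computes
\[
Q_k^{(m)}\in\operatorname*{arg\,min}_{f\in\F_k}\ \sum_{\text{batch }k}\bigl(f(x)-y_{Q^{(m-1)}}\bigr)^2,\qquad m=1,\dots,M,\quad k=1,\dots,K.
\]
It returns the stationary policy $\pi^{(M)}$ that is greedy for $Q^{(M)}$. We write $\mathbf v^{(M)}=(v_k^{\pi^{(M)}})_k$ and $\mathbf v^*=(v_k^*)_k$. As usual, functions are measurable, minimizers exist, and ties are broken by fixed measurable rules.

\section{Finite-Sample Analysis}

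\subsection{High-Probability Bound on the Suboptimality Gap}

We use the coverage condition of \citet{lee}, with their admissible distributions written out.

\begin{assumption}[Coverage]\label{ass:cov}
For every policy, initial distribution $\eta_{k_0}$, time $t$ and stage $k$ with $\mathbb P(s_t\in\mathcal S_k)>0$, the law of $x_t$ given $s_t\in\mathcal S_k$ has density at most $C$ with respect to $\nu_k$.
\end{assumption}

Let $\N_k(\rho)$ be the least number of sup-norm balls of radius $\rho$ that cover $\F_k$, assumed finite at the radii used. Define
\[
b_k=\max_{0\le m<M}\ \inf_{g\in\F_k}\|g-\T Q^{(m)}\|_{2,\nu_k},\qquad
N_k=\begin{cases}\N_k(Y/n_k)&\text{(fresh)},\\[2pt] \N_k(Y/n_k)^{2/3}\,\N_{[k+1]}(Y/n_k)^{1/3}&\text{(reused)}.\end{cases}
\]
The approximation error $b_k$ involves only the iterates that actually occur.

\begin{theorem}[Suboptimality Bound]\label{thm:main}
Let $\U$ be any update set and $\delta\in(0,1)$. Under Assumption~\ref{ass:cov}, with probability at least $1-\delta$,
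\begin{equation}\label{eq:main}
\|\mathbf v^*-\mathbf v^{(M)}\|_\infty\le\frac{2\sqrt C\,H^2}{(1-\gamma)^2}\,\varepsilon+\frac{2HY}{1-\gamma}\,\gamma^{\lfloor M/H\rfloor},
\end{equation}
where $\varepsilon=\max_k\epsilon_k$ and
\begin{equation}\label{eq:eps}
\epsilon_k^2=45\,Y^2n_k^{-1}\log(2MKN_k/\delta)+15\,b_k^2 .
\end{equation}
\end{theorem}

The idea is to commit to $\pi^{(M)}$ one step at a time. After $t$ steps of $\pi^{(M)}$, a nearly optimal continuation is to act greedily for $Q^{(M)},Q^{(M-1)},\dots,Q^{(1)}$ in turn. This continuation begins with one more step of $\pi^{(M)}$, so committing to that step costs little. The complete proof consists of Appendices~\ref{app:reg}, \ref{app:exchange} and~\ref{app:main}.

\subsection{Comparison with the Original Statement}

\citet{lee} state \eqref{eq:main} with
\begin{equation}\label{eq:orig}
\varepsilon^2=\max_k\bigl\{45\,Y^2n_k^{-1}L_k+40\,\epsilon_{\mathrm{approx},k}^2\bigr\},\qquad L_k=\log\bigl(2MK\N_k(1/n_k)/\delta\bigr).
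\end{equation}

\begin{corollary}[The Original Inequality]\label{cor:orig}
Under Assumption~\ref{ass:cov}, inequality \eqref{eq:main} holds with probability at least $1-\delta$ for the $\varepsilon$ of \eqref{eq:orig}, provided that:
\begin{enumerate}[label=\textup{(R\arabic*)},noitemsep,leftmargin=3em]
\item $\epsilon_{\mathrm{approx},k}\ge b_k$ for all $k$;
\item the data are fresh, or they are reused and $n_1=\dots=n_K$;
\item $Y\ge1$, or the data are fresh and $YL_k\ge1$ for all $k$.
\end{enumerate}
\end{corollary}

The original proof relies on all three conditions. Its lemma on iterative regression assumes (R1), although the theorem defines $\epsilon_{\mathrm{approx},k}$ as $\inf_{f\in\F_k}\|Q_k^*-f\|_{2,\nu_k}$. The same lemma applies a bound for a fixed target at each iteration, which is justified for fresh data but not for reused data. Finally, the last line of its regression bound absorbs $9Y/n_k$ into $Y^2L_k/n_k$, which requires $YL_k\ge9$. No other proof can dispense with these conditions.

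\begin{proposition}[Each Repair Is Needed]\label{prop:false}
Corollary~\ref{cor:orig} becomes false after any one of the following changes:
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item replacing \textup{(R1)} by $\epsilon_{\mathrm{approx},k}=\inf_{f\in\F_k}\|Q_k^*-f\|_{2,\nu_k}$;
\item dropping \textup{(R2)};
\item dropping \textup{(R3)}.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main} itself needs neither (R2) nor (R3). It charges reused data for the complexity of the next stage, and it measures the covering radius in units of $Y$.

\section{Discussion and Conclusion}

The cyclic structure affects the propagation of errors only through \eqref{eq:tail}. One factor $\Lambda$ in \eqref{eq:main} comes from the telescoping sum, and the other from repeating the exchange. Already for $K=H=1$, the quadratic dependence is unavoidable for the last greedy policy \citep{scherrer,xi}.

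\citet{lee} obtain their Besov rates by substitution into \eqref{eq:main}. In that derivation, the approximation condition should therefore be imposed on the Bellman images $\T Q^{(m)}$. We make no claim about their results on random forests or asymptotic inference.

\appendix

\section{Technical Lemmas}

\begin{lemma}[Regression Error]\label{lem:reg}
With probability at least $1-\delta$, we have $\|Q^{(m)}-\T Q^{(m-1)}\|_{2,\nu_k}\le\epsilon_k$ for all $1\le m\le M$ and all $k$, where $\epsilon_k$ is given by \eqref{eq:eps}.
\end{lemma}

\begin{lemma}[Cost of One More Greedy Step]\label{lem:exchange}
Let Assumption~\ref{ass:cov} hold. Let $Q^{(0)},\dots,Q^{(M)}$ be any $[0,Y]$-valued functions with $\|Q^{(m)}-\T Q^{(m-1)}\|_{2,\nu_k}\le\varepsilon$ for all $1\le m\le M$ and all $k$. Fix a starting stage and omit its index. Let $\Pi_t$ be the set of policies that use the greedy rule for $Q^{(M)}$ at times $0,\dots,t-1$, and let $J_t=\sup_{\pi\in\Pi_t}v^\pi$. Then, for all $t\ge0$,
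\[
J_t-J_{t+1}\le2w_t\Delta,\qquad\text{where }\Delta=\Lambda\sqrt C\,\varepsilon+w_MY .
\]
\end{lemma}

\section{Proofs of the Corollary, the Proposition and the Lemmas}

\subsection{Proof of Corollary~\ref{cor:orig}}

\begin{proof}
Let $A_k=45Y^2L_k/n_k$, and suppose first that $Y\ge1$. Then $\N_j(Y/n_k)\le\N_j(1/n_k)$ for all $j$. For fresh data this gives $\epsilon_k^2\le A_k+15b_k^2$. For reused data with equal sample sizes it gives
\[
\epsilon_k^2\le\tfrac23A_k+\tfrac13A_{[k+1]}+15b_k^2\le\tfrac23\bigl(A_k+40b_k^2\bigr)+\tfrac13A_{[k+1]} .
\]
In both cases $\epsilon_k^2$ is at most the maximum in \eqref{eq:orig}, and Theorem~\ref{thm:main} applies.

For fresh data with $YL_k\ge1$, run Appendix~\ref{app:reg} with $L=L_k$ and balls of radius $1/n_k$ in the original units. After rescaling, the radius is $1/(Yn_k)$, so the threshold $-12$ becomes $-12/Y$. The failure probability for each $(m,k)$ is then at most $\N_k(1/n_k)e^{2/Y-3L_k}\le\N_k(1/n_k)e^{-L_k}\le\delta/(MK)$. The rest of the proof is unchanged.
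\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}

\begin{proof}
In each example all stages are updated, every pair is terminal, $H_k=1$, $\delta=1/8$ and $n\to\infty$.

\textbf{(a)} Take one stage, one state, $\gamma=1/2$ and two actions with rewards $1$ and $0$. Let $R_{\max}=2$ and $\nu=(7/8,1/8)$, so that $Y=4$, $C=8$ and $Q^*=(2,1)$. Let $f=(3,4)$, $\F=\{Q^*,f\}$, $Q^{(0)}=f$ and $M=n_1=n$. The claimed bound tends to $0$.

The targets built from $f$ are $(3,2)$. Against them, $Q^*$ has mean squared error $1$, and $f$ has mean squared error $4\hat p$, where $\hat p$ is the frequency of action $2$ in the batch. By Hoeffding's inequality, $\hat p<1/4$ in every batch with probability at least $1-ne^{-n/32}$. On this event every iterate is $f$, whether the data are fresh or reused. The output then always takes action $2$, and the gap is $2$.

\textbf{(b)} We use the familiar device of encoding a sample in a real number. Take $K=2$, $\gamma_1=1$, $\gamma_2=1/n$ and $R_{\max,k}=1$, so that $2\le Y\le4$ for $n\ge2$. Let $M=3$, and reuse independent batches of sizes $n_1=n$ and $n_2=n^2$. Each stage has a copy of a set $S$ of $n^4$ states, and $\phi_k$ identifies the copies. All $\eta_k$, $\nu_k$ and $P_k(\cdot\mid x)$ are uniform, so $C=2$. Stage $1$ has two actions, with rewards $1/2$ and $0$. Stage $2$ has one action, with reward $1$.

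Choose $z:S\to(0,1/2)$ with values linearly independent over $\mathbb Q$. For each empirical distribution $\mu$ of between $1$ and $n$ points of $S$, put
\[
c_\mu=1+\bigl(\tfrac12+\E_\mu z\bigr)/n,\qquad f_\mu(s)=c_\mu\,\mathbb I(s\notin\operatorname{supp}\mu).
\]
The numbers $c_\mu\in(1,1+1/n)$ are distinct. Let $\F_2$ consist of $z$ and all the $f_\mu$. Let $\F_1$ consist of all $[0,Y]$-valued functions of the action alone, and start from $Q^{(0)}=(0,z)$.

Every stage-$1$ Bellman image lies in $\F_1$, so $b_1=0$. Every stage-$2$ image is a constant in $[1,1+4/n]$, and each $f_\mu$ vanishes on a fraction at most $n^{-3}$ of $S$, so $b_2=O(1/n)$. Also $\log\N_1(1/n)=O(\log n)$, $\log|\F_2|=O(n\log n)$ and $w_M=1/n$. The claimed bound therefore tends to $0$.

Now let $\mu$ be the empirical distribution of the next states observed after action $1$ in batch $1$. With probability $1-O(1/n)$, both actions occur, and $\operatorname{supp}\mu$ contains neither a next state observed after action $2$ nor a current state of batch $2$. On this event $\max_aQ_1^{(1)}=\frac12+\E_\mu z$. All stage-$2$ targets of iteration $2$ then equal $c_\mu$, and the only perfect fit is $Q_2^{(2)}=f_\mu$. Hence $Q_1^{(3)}=(\frac12,c_\mu)$. The output takes action $2$, and the gap is at least $1/2$.

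\textbf{(c)} Take $K=M=1$, $\gamma=0$, $n_1=n$ and $R_{\max}=Y=1/n$. There are $2n$ states and two actions, and $\eta$, $\nu$ and the transitions are uniform, so $C=2$. At each state one action pays $Y$ and the other pays $0$. Let $\F$ contain all $[0,Y]$-valued functions. Then $b_1=0$ and $\N_1(1/n)=1$, so the claim would bound the expected gap by $Y/8+O(Y/\sqrt n)$.

Choose the paying actions by independent fair coins. No reward is observed at half of the states or more, and at each such state the output is wrong with probability $1/2$. Some choice of paying actions therefore has expected gap at least $Y/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

We use Hoeffding's lemma \citep{hoeffding}: if $y\in[0,2]$ has mean $u$, then $\E e^{\lambda(y-u)}\le e^{\lambda^2/2}$ for all real $\lambda$.

\begin{proof}
Rescale so that $Y=1$. All targets then lie in $[0,2]$. Fix $m$ and $k$, and write $n=n_k$, $\|\cdot\|=\|\cdot\|_{2,\nu_k}$ and $L=\log(2MKN_k/\delta)$.

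\textbf{Step 1: An exponential moment.} Fix $f,g\in\F_k$ and a $[0,1]$-valued $Q$. For one transition, put
\[
y=y_Q,\qquad u=\T Q(x),\qquad p=(f(x)-u)^2,\qquad q=(g(x)-u)^2 ,
\]
so that $p,q\in[0,4]$. Omitting the argument $x$, the amount by which $f$ beats $g$ is
\[
W(f,g,Q)=(g-y)^2-(f-y)^2=q-p+2(f-g)(y-u).
\]
Hoeffding's lemma and $(f-g)^2\le\frac32p+3q$ give
\[
\E[e^{W/6}\mid x]\le\exp\Bigl(\frac{q-p}6+\frac{(f-g)^2}{18}\Bigr)\le e^{q/3}e^{-p/12}\le(1+q)\Bigl(1-\frac p{15}\Bigr)\le1+q-\frac p{15}.
\]
The third inequality holds by convexity on $[0,4]$, since $e^{4/3}<5$ and $e^{-1/3}<11/15$. Averaging over $x$,
\begin{equation}\label{eq:mgf}
\E e^{W/6}\le\exp\bigl(\|g-\T Q\|^2-\tfrac1{15}\|f-\T Q\|^2\bigr).
\end{equation}

\textbf{Step 2: A union bound over bad pairs.} Split the possible values $(f,Q)$ of $(Q_k^{(m)},Q^{(m-1)})$ into at most $N_k^3$ cells, within each of which $f$ and $y_Q$ vary by at most $2/n$ pointwise. If the data are fresh or $m=1$, condition on the earlier batches. This fixes $Q$, and it suffices to assign $f$ to a covering ball of radius $1/n$. Otherwise $Q$ ranges over $\prod_j\F_j$, and we assign each of $f$, $Q_k$ and $Q_{[k+1]}$ to such a ball. This works because $y_Q$ is $1$-Lipschitz in $(Q_k,Q_{[k+1]})$ for the sup norm.

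Call $(f,Q)$ \textit{bad} if some witness $g\in\F_k$ satisfies
\[
\|f-\T Q\|^2>15\|g-\T Q\|^2+45L/n .
\]
Before drawing the batch, choose one bad pair $(\bar f,\bar Q)$ and its witness $\bar g$ in each cell that has a bad pair. By \eqref{eq:mgf}, independence and Markov's inequality,
\begin{equation}\label{eq:chernoff}
\mathbb P\Bigl(\sum_{\text{batch}}W(\bar f,\bar g,\bar Q)\ge-12\Bigr)\le e^{2-3L}.
\end{equation}

Suppose the realized pair $(f,Q)$ is bad, and take the triple chosen in its cell. Since $f$ minimizes the squared error, $\sum W(f,\bar g,Q)\ge0$. Since $|\partial W/\partial f|\le4$ and $|\partial W/\partial y|\le2$, passing to $(\bar f,\bar Q)$ changes each of the $n$ terms by at most $12/n$. So the event in \eqref{eq:chernoff} occurs for this cell. The realized pair is therefore bad with probability at most
\[
N_k^3e^{2-3L}=e^2\Bigl(\frac\delta{2MK}\Bigr)^3\le\frac\delta{MK}.
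\]
If it is not bad, then $\|f-\T Q\|^2\le15b_k^2+45L/n=\epsilon_k^2$. A union bound over $(m,k)$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}

\begin{proof}
For $\pi\in\Pi_t$ and $0\le j\le M$, stop at time $t+j$ and estimate the remaining reward with $Q^{(M-j)}$:
\[
G_j=\E_\pi\Bigl[\sum_{i<t+j}\Gamma_ir_i+\Gamma_{t+j}V_{Q^{(M-j)}}(s_{t+j})\Bigr].
\]
The number $G_0$ is the same for all $\pi\in\Pi_t$. By \eqref{eq:tail}, the true and estimated remainders at time $t+M$ both lie in $[0,w_{t+M}Y]$, so $|v^\pi-G_M|\le w_tw_MY$.

Let $j<M$, $i=t+j$ and $m=M-j$. The definitions of $\T$ and $V$ give
\begin{equation}\label{eq:step}
G_{j+1}-G_j=\E_\pi\Bigl[\Gamma_i\bigl(\T Q^{(m-1)}(x_i)-V_{Q^{(m)}}(s_i)\bigr)\Bigr]
\le\E_\pi\Bigl[\Gamma_i\bigl(\T Q^{(m-1)}-Q^{(m)}\bigr)(x_i)\Bigr],
\end{equation}
with equality if $\pi$ is greedy for $Q^{(m)}$ at time $i$. The right side is at most $w_tw_j\sqrt C\varepsilon$ in absolute value. Indeed $\Gamma_i\le w_tw_j$, and given the stage of $s_i$, Assumption~\ref{ass:cov} bounds the mean square of the residual by $C\varepsilon^2$.

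Summing \eqref{eq:step} over $j$ gives $v^\pi\le G_0+w_t\Delta$ for every $\pi\in\Pi_t$. Hence $J_t\le G_0+w_t\Delta$.

Now take $\sigma\in\Pi_t$ that uses the greedy rule for $Q^{(M-j)}$ at time $t+j$, for each $j<M$. For this policy \eqref{eq:step} is an equality, so $v^\sigma\ge G_0-w_t\Delta$. At time $t$ it uses the greedy rule for $Q^{(M)}$, so it belongs to $\Pi_{t+1}$. Hence $J_{t+1}\ge G_0-w_t\Delta$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix data in the event of Lemma~\ref{lem:reg}, and apply Lemma~\ref{lem:exchange} with any starting stage $k$. We have $J_0=v_k^*$. Every policy in $\Pi_t$ agrees with $\pi^{(M)}$ before time $t$, so \eqref{eq:tail} gives $0\le J_t-v_k^{(M)}\le w_tY\to0$. Therefore
\[
0\le v_k^*-v_k^{(M)}=\sum_{t\ge0}(J_t-J_{t+1})\le2\Lambda\bigl(\Lambda\sqrt C\,\varepsilon+w_MY\bigr),
\]
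which is \eqref{eq:main}.
\end{proof}

\end{document}
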